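# LIFT: Computationally Optimal Spectral Transfer for Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral transfer models the $r$ left singular vectors of a target regression matrix as $k$-sparse combinations of the singular vectors of a source. Its purpose is to learn from few target observations, but it has not been known how few suffice for an efficient algorithm. Up to logarithms, exhaustive search needs $r+k$ observations, and methods based on the union of the supports need $rk$. We show that the computational threshold is $r+k\sqrt r$. We propose LIFT, a sequence of semidefinite programs that needs no initial estimator, spectral gap or bound on the condition number. At this sample size it attains a small relative error for arbitrary supports. Under a mild bound on their overlap, it converges geometrically in the noiseless case and attains the best possible polynomial-time error rate in the noisy case, up to logarithms. The sample size is shown to be necessary for low-degree tests, even without noise. The error rate is shown to be necessary for all polynomial-time estimators under a bipartite planted clique conjecture. Computation can cost a factor $\sqrt r$ in squared error even when the signal is arbitrarily strong.

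## 1 Introduction

Studies of rare populations often have far fewer observations than associations to be estimated. Zhao, Kolar and Lv (2026) proposed to use the singular vectors of a related, well-estimated source matrix as a coordinate system for such a study. Each of the $r$ latent factors of the target is assumed to combine only a few source directions, say $k$. They proved that their estimator, SMART, is nearly minimax when the source is exact and the rank is bounded. The question behind the proposal is how small the target sample can then be.

Two features of the existing theory leave this question open. First, the guarantee concerns the global optimum of a nonconvex program, localized around an initial estimate that is already accurate. Second, the singular values must decay geometrically. When many factors have comparable strength, the spectrum no longer separates them, and a single task may depend on $rk$ source directions. Guarantees for the Lasso and for row-sparse reduced-rank regression then require about $rk$ observations, although each factor has only $k$ nonzero loadings.

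We show that the answer for efficient algorithms is the geometric mean of $k$ and $rk$. The table displays the results for $q=2r$ tasks, $k\ge\sqrt r$ and $p\gg r^2k^2$ predictors, when each source direction is used by at most $\sqrt r$ factors. Logarithms are omitted.

| | Sample size | Squared error $\times\, n/\sigma^2$ |
|---|---|---|
| Unlimited computation (Proposition 1) | $r+k$ | $r(r+k)$ |
| Guarantees based on row sparsity | $rk$ | $r^2k$ |
| LIFT (Theorem 1) | $k\sqrt r$ | $r^{3/2}k$ |
| Computational lower bounds (Theorems 3, 4) | $k\sqrt r$ | $r^{3/2}k$ |

LIFT never tries to identify the individual factors. If $C=UDV^\top$, then $(CC^\top)^{1/2}=UDU^\top$ has at most $rk^2$ nonzero entries. Unlike $U$, it is a Lipschitz function of $C$, whatever the spectrum. We use this matrix to build a convex set that contains $C$, fit least squares over the set, and shrink it. The analysis rests on the positive semidefinite structure of the errors and on a lower bound for a Gaussian design acting on a set of matrices (Lemma 1).

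### 1.1 Related works

**Multi-task and transfer learning.** Bunea, She and Wegkamp (2012) and Ma, Ma and Sun (2020) obtained near-optimal rates for low-rank regression with few nonzero rows. Their bounds depend on the union of the supports. Entrywise sparse singular vectors were studied by Uematsu et al. (2019), whose localization argument and gap condition SMART adopts. Lim and Kolar (2026) treat transfer under row sparsity. In principal component analysis, the statistical distinction between row and column sparsity is due to Vu and Lei (2013).

**Semidefinite lifting.** Our block matrix is the semidefinite representation of the nuclear norm (Fazel, Hindi and Boyd, 2001). Entrywise $\ell_1$ constraints on a lifted matrix appear in d'Aspremont et al. (2007), Bach, Mairal and Ponce (2008) and Vu et al. (2013). The closest precedent for our sample size is Dasarathy et al. (2015). They recover a matrix with $s$ well-distributed nonzero entries from a two-sided sketch of side about $\sqrt s$, using specially designed binary sketching matrices. Applied to $CC^\top$, this count suggests $k\sqrt r$, but their theorem gives neither a Gaussian-design guarantee nor regression error rates.

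**Computational lower bounds.** Reductions from planted clique to sparse spectral problems were developed by Berthet and Rigollet (2013), Ma and Wu (2015) and Gao, Ma and Zhou (2017). We use the rejection kernel and cloning devices of Brennan, Bresler and Huleihel (2018), and a hardness assumption of Brennan and Bresler (2020). For the low-degree method, see Kunisky, Wein and Bandeira (2019). The contribution here is the sharp dependence on the rank.

### 1.2 Organization and notation

**Organization.** Section 2 describes the model and Section 3 the algorithm. Section 4 states the upper and lower bounds, and Section 5 discusses what remains open. All proofs are in the Appendix.

**Notation.** For a matrix $A$, let $s_1(A)\ge s_2(A)\ge\cdots$ be its singular values. Write $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$ for its operator, Frobenius and nuclear norms, and $|A|_1$ and $|A|_\infty$ for its entrywise norms. Set $\|A\|_{1,2}=(\sum_j\|Ae_j\|_1^2)^{1/2}$. The set of $p\times r$ matrices with orthonormal columns is $\mathrm{St}(p,r)$. Throughout,
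$$L=\log(epq),\qquad \bar q=q(1+q/n).$$
Constants, including those hidden in $\lesssim$, depend only on the number $\kappa$ in Assumption 1.

## 2 Model setting and problem setup

We observe $X\in\mathbb R^{n\times p}$ and
$$Y=XC^*+E\in\mathbb R^{n\times q}.$$
We are also given a fitted source matrix, independent of $(X,E)$. We complete its singular vectors to orthonormal bases of $\mathbb R^p$ and $\mathbb R^q$, and express the predictors and responses in these bases. Sparse alignment with the source then means that $C^*$ has sparse singular vectors.

For $U=[u_1,\dots,u_r]$, define the *overlap degree*
$$b(U)=\max_i\Big|\bigcup_{j:\,U_{ij}\neq0}\operatorname{supp}(u_j)\Big|.$$
It never exceeds the number of nonzero rows of $U$. If the columns are $k$-sparse and each source direction is used by at most $m$ factors, then $b(U)\le km$.

For integers $r\le p\wedge q$, $k\le b_u\le p$ and $b_v\le q$, and for $d\ge0$, let
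$$\mathcal C(r,k,b_u,b_v,d)=\left\{UDV^\top:\begin{array}{l}U\in\mathrm{St}(p,r),\ V\in\mathrm{St}(q,r),\ D=\operatorname{diag}(d_j),\ d_j\ge d,\\ \max_j\|u_j\|_0\le k,\ \ b(U)\le b_u,\ \ b(V)\le b_v\end{array}\right\}.$$
The choices $b_u=p$, $b_v=q$ and $d=0$ each impose no restriction. Singular values may be tied, or may differ by any number of orders of magnitude.

With a noisy source, $C^*$ belongs to this class only approximately. We therefore allow any $C^*$ and put
$$\varepsilon_{\rm app}=\min\{\|C^*-C\|_F:\ C\in\mathcal C(r,k,b_u,b_v,d)\}.$$

## 3 LIFT algorithm

We now describe LIFT (**L**ifted **I**terative **F**itting and **T**hresholding). For a matrix $G$ of rank at most $r$, fix a singular value decomposition $G=U_GD_GV_G^\top$ with exactly $r$ columns. Define
$$\mathcal M(G)=\begin{pmatrix}U_GD_GU_G^\top&G\\G^\top&V_GD_GV_G^\top\end{pmatrix},\qquad O_G=U_GV_G^\top .$$

Let $T_u$ be obtained from $U_GD_GU_G^\top$ by keeping the $b_u$ entries of largest magnitude in each column, and then the $rk^2$ largest of those. It is a closest matrix in Frobenius norm with these two sparsity properties. Let $T_v$ be obtained from $V_GD_GV_G^\top$ by keeping the $b_v$ entries of largest magnitude in each column.

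For $\delta>0$, let $\mathcal K(G,\delta)$ be the convex set of matrices
$$M'=\begin{pmatrix}A'&C'\\C'^\top&B'\end{pmatrix}\succeq0$$
that satisfy
$$\max\Big\{\|M'-\mathcal M(G)\|_F,\ \frac{\|M'-\mathcal M(G)\|_*}{\sqrt r},\ \frac{|A'-T_u|_1}{k\sqrt r},\ \frac{\|A'-T_u\|_{1,2}}{\sqrt{b_u}},\ \frac{\|B'-T_v\|_{1,2}}{\sqrt{b_v}}\Big\}\le9\delta\tag{1}$$
and, if $d>0$,
$$\operatorname{tr}M'-2\langle O_G,C'\rangle\le9\delta^2/d.\tag{2}$$

### 3.1 Optimization algorithm

Start from $G_0=0$ and $\delta_0=4\sqrt{\kappa/n}\,\|Y\|_F$. If $\delta_0=0$, return $0$. Otherwise, for $t=0,\dots,t_{\max}-1$:

1. Find $M'\in\mathcal K(G_t,\delta_t)$ that minimizes $\|Y-XC'\|_F^2$ to within $\delta_t^2$.
2. Let $G_{t+1}$ be a best approximation of $C'$ of rank at most $r$. If no feasible point was found, let $G_{t+1}=G_t$.
3. Set $\delta_{t+1}=\delta_t/2$.

The output is $\widehat C=G_{t_{\max}}$. Every iteration uses the same data.

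The analysis needs the accuracy in Step 1 only when some $C$ in the class satisfies $\|G_t-C\|_F\le\delta_t$. In that case, Lemma 2 shows that $\mathcal M(C)$ satisfies (1) and (2) with $8$ in place of $9$. Hence $\mathcal K(G_t,\delta_t)$ contains the Frobenius ball of radius $\eta$ around $\mathcal M(C)+\eta I$, where $\eta=\delta_t(1\wedge\delta_t/d)/\mathrm{poly}(p+q)$. The ellipsoid method therefore performs Step 1 in polynomial time. We run it with this time budget in every iteration.

### 3.2 Hyperparameters

The algorithm takes $(r,k,b_u,b_v,d)$ and $\kappa$ as inputs. Upper bounds suffice for $k,b_u,b_v$ and $\kappa$, and also for $r$ when $d=0$. It does not use the noise level or $\varepsilon_{\rm app}$, and additional iterations do not weaken its guarantee.

## 4 Theoretical properties

### 4.1 Technical conditions

**Assumption 1 (Gaussian design).** The rows of $X$ are i.i.d. $N(0,\Sigma)$, where $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

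**Assumption 2 (Gaussian noise).** The rows of $E$ are i.i.d. $N(0,\Gamma)$ and independent of $X$, where $\Gamma\preceq\sigma^2I$ and $\sigma\ge0$.

Both covariance matrices are unknown. Both assumptions are unaffected by the change to source coordinates.

### 4.2 Upper bound analysis of LIFT

**Theorem 1 (Error upper bound for LIFT).** *Let Assumptions 1 and 2 hold. There is a constant $c_0$ such that, if*
$$n\ge c_0\,(r+k\sqrt r+b_u)L^2,\tag{3}$$
*then with probability at least $1-1/(pq)$,*
$$\|\widehat C-C^*\|_F^2\lesssim\frac{\sigma^2r\,\psi L}{n}+\varepsilon_{\rm app}^2+4^{-t_{\max}}\big(\|C^*\|_F^2+q\sigma^2\big).$$
*Here one may take*

*(i) $\psi=q+k\sqrt{\bar q}+b_u$, with no condition on the singular values;*

*(ii) $\psi=r+b_u+b_v$, if $nd^2\ge c_0\sigma^2k\bar qL$.*

Suppose that each source direction is used by at most $\sqrt r$ factors. Then (3) reads $n\gtrsim(r+k\sqrt r)L^2$. When $\sigma=\varepsilon_{\rm app}=0$, the iterates converge geometrically to $C^*$. This holds even when every task has $rk\gg n$ nonzero coefficients, so that no task could be recovered on its own even if its support were known.

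To compare with SMART, let $s_u$ and $s_v$ count the nonzero entries of $U$ and $V$. For an exact source and zero truncation levels, Zhao, Kolar and Lv obtain a squared error of order $\sigma^2\eta_r^2(r+s_u+s_v)L/n$, where $\eta_r^2\ge r$ grows with the condition number. Since $b(U)\le s_u$ and $b(V)\le s_v$, the rate in (ii) is never larger. It is attained in polynomial time and without their gap and initialization conditions. Their result, on the other hand, allows deterministic designs.

For approximate recovery, no condition on the overlap is needed.

**Theorem 2 (Arbitrary overlap).** *Let Assumptions 1 and 2 hold, let $C^*\in\mathcal C(r,k,p,q,0)$, and let $n\ge c_0(r+k\sqrt r)L^2$. With probability at least $1-1/(pq)$, the following holds for all $\delta\ge\|C^*\|_F$. Step 1 applied to $\mathcal K(0,\delta)$ returns a matrix $C'$ with*
$$\|C'-C^*\|_F^2\lesssim\delta^2\,\frac{(r+k\sqrt r)L^2}{n}+\delta\sigma\sqrt{\frac{r(q+k\sqrt{\bar q})L}{n}}.$$

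Without noise we have $\delta_0\asymp\|C^*\|_F$. One iteration thus gives vanishing relative error once $n\gg(r+k\sqrt r)L^2$, for every matrix with $k$-sparse left singular vectors.

### 4.3 Minimax benchmark

The next result records what is possible with unlimited computation.

**Proposition 1.** *(i) Let Assumptions 1 and 2 hold, let $C^*\in\mathcal C(r,k,p,q,0)$, and let $n\ge c_0(r+kL)$. With probability at least $1-1/(pq)$, least squares over this class has squared error $\lesssim\sigma^2r(q+kL)/n$.*

*Now let $\Sigma=I$, $\Gamma=\sigma^2I$, $p\ge rk$ and $q\ge2r$.*

*(ii) For every $d\ge0$, the minimax risk over $\mathcal C(r,k,k,q,d)$ is $\gtrsim\sigma^2r(q+k)/n$.*

*(iii) If $\sigma=0$ and $n\le(r\vee k)/2$, there is a prior on $\mathcal C(r,k,k,q,0)$ under which every estimator has $\mathbb E\|\widehat C-C^*\|_F^2\ge\frac12\mathbb E\|C^*\|_F^2>0$.*

### 4.4 Computational lower bounds

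We first consider the sample size, in the most favourable setting: no noise, isotropic design, unit singular values and disjoint supports.

Let $q=r$, and choose $r$ disjoint blocks of $\lfloor p/r\rfloor$ predictors. Independently for each $j$, let $u_j$ be a random unit vector supported on a uniform $k$-subset of block $j$, with $\|u_j\|_\infty\le2/\sqrt k$. The law of its nonzero entries is otherwise arbitrary. Let $V$ be an independent Haar orthogonal matrix.

Under $\mathbb P$, the matrix $X$ is standard Gaussian and $Y=XUV^\top$. Under $\mathbb Q$, the matrices $X$ and $Y$ are independent and standard Gaussian.

**Theorem 3 (Sample size).** *There is a constant $c>0$ with the following property. If $p\ge2r^2k^2$ and $(n+r+\ell)\sqrt\ell\le c\,k\sqrt r$, then every polynomial $f(X,Y)$ of degree at most $\ell$ satisfies*
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\frac{2r^2k^2}{p}\operatorname{Var}_{\mathbb Q}f .$$

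An estimator with relative error below $1/2$ would distinguish $\mathbb P$ from $\mathbb Q$ on held-out observations. For $p\gg r^2k^2$, Theorem 3 shows that low-degree tests cannot do so below $n\approx k\sqrt r$. This is the usual form of low-degree evidence for hardness. The remaining term $r$ in the threshold is necessary by Proposition 1(iii).

For the error rate we can treat all efficient estimators. We use the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3 in the arXiv version).

**Assumption 3 (Bipartite planted clique).** Split the columns of an $N_1\times N_2$ binary matrix into $m$ fixed parts of equal size. Under $H_0$, the entries are independent fair bits. Under $H_1$, the entries in $S\times T$ are then set to one. Here $S$ is a uniform $K$-subset of the rows, and $T$ is a uniform *transversal*, that is, a choice of one column from each part. If $N_1$ and $N_2$ are polynomially related, $K=o(\sqrt{N_1})$ and $m=o(\sqrt{N_2})$, then no randomized polynomial-time test has both error probabilities tending to zero.

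As is customary, algorithms may perform real arithmetic and draw Gaussian variables.

**Theorem 4 (Error rate).** *Let Assumption 3 hold. Let $n,p,q,k,m\to\infty$ be polynomially related, with $m$ a power of two, $n\ge q\vee km$ and $r^2k^2=o(p)$. Let $\sigma>0$, and consider either of the classes*

*(i) $\mathcal C(r,k,k,m,0)$, where $m=o(\sqrt q)$;*

*(ii) $\mathcal C(r,k,km,m,d)$, where $m=o(\sqrt r)$, $m\le k/2$, and $d>0$ is arbitrary.*

*No randomized polynomial-time estimator satisfies*
$$\|\widehat C-C^*\|_F^2=o_P\Big(\frac{\sigma^2rkm}{nL}\Big)$$
*uniformly over the class and over the covariances allowed by Assumptions 1 and 2 with $\kappa=2$.*

**Remark.** Take $m\asymp\sqrt q/L$ in part (i), and combine it with Theorem 1(i) and Proposition 1(ii). Suppose that $q\ge2r$, $k\le b_u\le k\sqrt q$, and the conditions of these results hold. Then the best polynomial-time rate over $\mathcal C(r,k,b_u,q,0)$ is, up to logarithms,
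$$\frac{\sigma^2r(q+k\sqrt q)}{n},\qquad\text{whereas the minimax rate is}\qquad\frac{\sigma^2r(q+k)}{n}.$$

Part (ii) shows that the term $rb_u$ in Theorem 1(ii) is also necessary. For $q=r\le k$, it exceeds the minimax rate by a factor of up to nearly $\sqrt r$. This happens however large $d$ is, and on matrices whose condition number is arbitrarily close to one. A strong signal therefore cannot replace a spectral gap if the minimax rate is to be reached efficiently.

## 5 Discussions

Efficient spectral transfer with $r$ factors of sparsity $k$ needs about $r+k\sqrt r$ target observations. The guarantees for LIFT are unconditional. Their optimality is established against low-degree tests for the sample size, and under Assumption 3 for the error rates. Both lower bounds concern $p\gg r^2k^2$.

Several questions remain. When $b_u\gg k\sqrt r$, Theorem 2 gives approximate recovery at the threshold, but we do not know whether the rates of Theorem 1 can be reached without the term $b_u$. We do not claim that $\varepsilon_{\rm app}$ gives the optimal dependence on source noise. Finally, LIFT solves large semidefinite programs and we have not studied it numerically. A first-order method with the same guarantees would be useful.

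## References

Bach, F., Mairal, J. and Ponce, J. (2008). Convex sparse matrix factorizations. arXiv:0812.1869.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*; arXiv:2005.08099.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Bunea, F., She, Y. and Wegkamp, M. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.* 40.

Dasarathy, G., Shah, P., Bhaskar, B. N. and Nowak, R. (2015). Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Trans. Inform. Theory* 61; arXiv:1303.6544.

d'Aspremont, A., El Ghaoui, L., Jordan, M. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Rev.* 49.

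Fazel, M., Hindi, H. and Boyd, S. (2001). A rank minimization heuristic with application to minimum order system approximation. *American Control Conference*.

Gao, C., Ma, Z. and Zhou, H. (2017). Sparse CCA: adaptive estimation and computational barriers. *Ann. Statist.* 45.

Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

Lim, S. and Kolar, M. (2026). Joint-sparse transfer learning for high-dimensional multi-output regression. arXiv:2609.30879.

Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. *Statist. Sinica* 30; arXiv:1403.1922.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Pajor, A. and Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.* 97.

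Uematsu, Y., Fan, Y., Chen, K., Lv, J. and Lin, W. (2019). SOFAR: large-scale association network learning. *IEEE Trans. Inform. Theory* 65.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vu, V., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection. *NeurIPS*.

Vu, V. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* 41.

Zhao, B., Kolar, M. and Lv, J. (2026). SMART: a spectral transfer approach to multi-task learning. arXiv:2604.20161.

## A Proofs of Theorems 1 and 2

We use the following standard tools from Vershynin (2018): Gaussian concentration, bounds on the singular values of Gaussian matrices, Bernstein's inequality, the Sudakov–Fernique comparison, and Sudakov's inequality. The last states that a set of Gaussian width $w$ has an $\epsilon$-net of cardinality at most $\exp(O(w^2/\epsilon^2))$.

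"With high probability" means with probability at least $1-1/(10pq)$, once $c_0$ is large enough.

### A.1 Some technical lemmas

For a standard Gaussian $n\times l$ matrix $\Phi$ with $l\le n$, we have $\|\Phi\|_F^2\le\|\Phi\|_*\|\Phi\|_2$. The Cauchy–Schwarz inequality gives
$$\mathbb E\|\Phi\|_*\ge\frac{(\mathbb E\|\Phi\|_F)^2}{\mathbb E\|\Phi\|_2}\ge\frac{nl/2}{2\sqrt n}=\frac{l\sqrt n}{4}.\tag{4}$$

The first lemma is a matrix form of the low $M^*$ estimate of Pajor and Tomczak-Jaegermann (1986). It exploits the fact that $n$ observations provide $nj$ measurements of a matrix of rank $j$.

**Lemma 1.** *Let $X_0$ be a standard Gaussian $n\times p$ matrix, and let $\mathcal T\subset\mathbb R^{p\times q}$ be bounded. Let $w_j$ be the Gaussian width of*
$$\mathcal T_j=\{\Delta F:\ \Delta\in\mathcal T,\ F\in\mathrm{St}(q,j)\}.$$
*With probability $1-O(e^{-n/256})$, every $\Delta\in\mathcal T$ satisfies*
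$$n\|\Delta\|_F^2\lesssim\|X_0\Delta\|_F^2+\sum_{j\le q}\frac{w_j^2}{j^2}+\|\Delta\|_*^2 .$$

*Proof.* We may assume $\mathcal T\ne\{0\}$. Fix $j\le n\wedge p\wedge q$ and put $l=\lceil j/2\rceil$. By Sudakov's inequality, $\mathcal T_j$ has an $\epsilon$-net of cardinality at most $e^{nl/256}$, with $\epsilon\asymp w_j/\sqrt{nj}$.

Let $\Delta_0$ be a net point, and let $U_0$ contain its first $l$ left singular vectors. Then $\|X_0\Delta_0\|_*\ge s_l(\Delta_0)\|X_0U_0\|_*$. The nuclear norm is $\sqrt l$-Lipschitz on $n\times l$ matrices. By (4), $\|X_0U_0\|_*\ge l\sqrt n/8$ except with probability $e^{-nl/128}$. Hence, except with probability $e^{-nl/256}$, all net points satisfy
$$\|X_0\Delta_0\|_*\ge l\sqrt n\,s_l(\Delta_0)/8.\tag{5}$$

Let $\mathcal R$ consist of the elements of $\mathcal T_j-\mathcal T_j$ with Frobenius norm at most $\epsilon$. Fix $\Theta\in\mathbb R^{n\times j}$ with $\|\Theta\|_2\le1$. The variable $\sup_{\Delta_1\in\mathcal R}\langle\Theta,X_0\Delta_1\rangle$ is $\epsilon$-Lipschitz in $X_0$, and its mean is at most $2w_j$ by the Sudakov–Fernique comparison. The unit ball of the operator norm has a $1/2$-net of size $5^{nj}$ in that norm. Hence, except with probability $e^{-nj}$,
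$$\sup_{\Delta_1\in\mathcal R}\|X_0\Delta_1\|_*\le2\big(2w_j+3\epsilon\sqrt{nj}\big)\lesssim w_j.\tag{6}$$

Given $\Delta\in\mathcal T$, let $F$ contain its first $j$ right singular vectors. Write $\Delta F=\Delta_0+\Delta_1$, with $\Delta_0$ in the net and $\Delta_1\in\mathcal R$. Since $2l-1\le j$, Weyl's inequality gives
$$s_j(\Delta)\le s_l(\Delta_0)+s_l(\Delta_1)\le s_l(\Delta_0)+\epsilon/\sqrt l.$$
Together with (5) and (6), this yields
$$\sqrt n\,s_j(\Delta)\lesssim\frac1j\sum_{i\le j}s_i(X_0\Delta)+\frac{w_j}{j}.$$

The failure probabilities sum over $j$ to $O(e^{-n/256})$. Square the last display, sum over $j$, and apply Hardy's inequality $\sum_j(j^{-1}\sum_{i\le j}a_i)^2\le4\sum_ia_i^2$. The remaining singular values satisfy $\sum_{j>n}s_j(\Delta)^2\le\|\Delta\|_*^2/n$. ∎

Now fix $C=UDV^\top$ in the class, with $\|C^*-C\|_F=\varepsilon_{\rm app}$. Put
$$M=\mathcal M(C),\quad O=UV^\top,\quad P=UU^\top,\quad Q=VV^\top,\quad P_\perp=I-P,\quad Q_\perp=I-Q.$$
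For a symmetric block matrix $H$, write
$$H=\begin{pmatrix}H_u&\Delta\\\Delta^\top&H_v\end{pmatrix},\qquad\tau(H)=\operatorname{tr}H-2\langle O,\Delta\rangle.$$
Let $\mathcal H$ be the set of such matrices that satisfy
$$\|H\|_F\le1,\quad\|H\|_*\le\sqrt r,\quad|H_u|_1\le k\sqrt r,\quad\|H_u\|_{1,2}\le\sqrt{b_u},\quad\|H_v\|_{1,2}\le\sqrt{b_v},$$
and $z^\top Hz\ge0$ for all $z$ orthogonal to the columns of $\binom UV$. The set $\mathcal H$ does not depend on the data. This is why the data can be reused across iterations.

**Lemma 2 (Localization).** *Let $G$ have rank at most $r$, with $\|G-C\|_F\le\delta$. Then $M$ satisfies (1) and (2) with $8$ in place of $9$. Moreover, for each $M'\in\mathcal K(G,\delta)$, the matrix $H=(M'-M)/(81\delta)$ lies in $\mathcal H$, and $\tau(H)\le\delta/d$ if $d>0$.*

*Proof.* The matrix $\mathcal M(G)$ is twice the projection of $\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$ onto the positive semidefinite cone. Hence $\|M-\mathcal M(G)\|_F\le2\sqrt2\,\delta$. This difference has rank at most $2r$, so its nuclear norm is at most $4\sqrt r\,\delta$.

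The matrix $A=UDU^\top$ has at most $b_u$ nonzero entries per column and at most $rk^2$ in total. The optimality of $T_u$ gives
$$\|A-T_u\|_F\le2\|A-U_GD_GU_G^\top\|_F\le4\sqrt2\,\delta.$$
Since $A-T_u$ has at most twice these numbers of nonzero entries, $|A-T_u|_1\le8k\sqrt r\,\delta$ and $\|A-T_u\|_{1,2}\le8\sqrt{b_u}\,\delta$. The lower block is treated in the same way.

Let $d>0$. Since $\langle O-O_G,G\rangle\le0$,
$$\frac d2\|O-O_G\|_F^2\le\sum_jd_j(1-u_j^\top O_Gv_j)=\langle O-O_G,C\rangle\le\delta\|O-O_G\|_F .$$
Thus $\|O-O_G\|_F\le2\delta/d$, and $\operatorname{tr}M-2\langle O_G,C\rangle=2\langle O-O_G,C\rangle\le4\delta^2/d$. This proves the first claim.

The norm bounds on $H$ follow from the triangle inequality. The sign condition holds because $M'\succeq0$ and $M=\binom UVD\binom UV^\top$. Finally, $\tau(M)=0$, and
$$\tau(M')\le\frac{9\delta^2}{d}+2\langle O_G-O,C\rangle+2\langle O_G-O,C'-C\rangle\le\frac{9\delta^2}{d}+0+2\cdot\frac{2\delta}{d}\cdot18\delta=\frac{81\delta^2}{d}.\qquad∎$$

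**Lemma 3 (Structure of the errors).** *Let $H\in\mathcal H$ and $\tau=\tau(H)$. Put*
$$N=P_\perp H_uP_\perp,\qquad W=P_\perp(\Delta-H_uO),\qquad W'=(\Delta-OH_v)Q_\perp.$$
*Then $0\le\tau\le2\sqrt r$ and $\|W'\|_*\le\tau$. There is also a matrix $\Omega$ such that*
$$\begin{pmatrix}N&W\\W^\top&\Omega\end{pmatrix}\succeq0,\qquad\operatorname{tr}N+\operatorname{tr}\Omega=\tau,\qquad\|\Omega\|_F\le2 .\tag{7}$$
*Consequently, for all $Z\in\mathbb R^{p\times j}$ and $F\in\mathbb R^{q\times j}$,*
$$\langle Z,WF\rangle^2\le\langle P_\perp ZZ^\top P_\perp,H_u\rangle\operatorname{tr}(F^\top\Omega F).\tag{8}$$

*Proof.* Both of the matrices
$$J=\begin{pmatrix}P_\perp&0\\-O^\top&I\end{pmatrix},\qquad J'=\begin{pmatrix}I&-O\\0&Q_\perp\end{pmatrix}$$
annihilate $\binom UV$. Therefore $JHJ^\top$ and $J'HJ'^\top$ are positive semidefinite. Their upper right blocks are $W$ and $W'$. We have
$$J^\top J=J'^\top J'=\begin{pmatrix}I&-O\\-O^\top&I\end{pmatrix},$$
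which has operator norm $2$. Both traces therefore equal $\tau\le2\|H\|_*$, and $\|JHJ^\top\|_F\le2$. This proves (7).

An off-diagonal block of a positive semidefinite matrix has nuclear norm at most the trace, which bounds $W'$. Inequality (8) is the Cauchy–Schwarz inequality for the quadratic form in (7). ∎

**Lemma 4 (Restricted eigenvalue).** *Let $\Lambda=r+(k\sqrt r+b_u)L$, and assume (3). With high probability, every $H\in\mathcal H$ satisfies*
$$n\|\Delta\|_F^2\lesssim\|X\Delta\|_F^2+\Lambda L .$$

*Proof.* Write $X=X_0\Sigma^{1/2}$, and apply Lemma 1 to $\mathcal T=\{\Sigma^{1/2}\Delta:H\in\mathcal H\}$. Since $\|\Delta\|_*^2\le r$, it suffices to prove that $w_j^2\lesssim j\Lambda$.

We have $w_j=\mathbb E\sup_{H,F}\langle Z,\Delta F\rangle$, where $Z$ has $j$ independent $N(0,\Sigma)$ columns. Decompose
$$\Delta=P\Delta+P_\perp H_uO+W.$$
The first term contributes at most $\mathbb E\|PZ\|_F\lesssim\sqrt{jr}$.

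For the second term, let $\zeta$ be the largest operator norm of a submatrix of $Z^\top P_\perp$ with $b_u$ columns. A union bound gives $\mathbb E\zeta\lesssim\sqrt{j+b_uL}$. Splitting the coordinates of a vector $x$ into groups of size $b_u$ by decreasing magnitude shows that
$$\|Z^\top P_\perp x\|_2\le\zeta\big(\|x\|_2+\|x\|_1/\sqrt{b_u}\big).$$
Thus $\|Z^\top P_\perp H_u\|_F\le2\zeta$. Since $\|OF\|_F^2\le j\wedge r$, this term contributes at most a constant times
$$\sqrt{(j\wedge r)(j+b_uL)}\le\sqrt{j(r+b_uL)}.$$

For the third term, put $\xi=|P_\perp(ZZ^\top-j\Sigma)P_\perp|_\infty$. Bernstein's inequality gives $\mathbb E\xi\lesssim\sqrt j\,L$. By (7), $\operatorname{tr}(F^\top\Omega F)\le2\sqrt{j\wedge r}$. Also,
$$\langle P_\perp ZZ^\top P_\perp,H_u\rangle\le j\langle\Sigma,N\rangle+\xi|H_u|_1\le2\kappa j\sqrt r+\xi k\sqrt r.$$
By (8),
$$\mathbb E\sup_{H,F}\langle Z,WF\rangle^2\lesssim j(r+k\sqrt r\,L).\tag{9}$$
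Adding the three contributions completes the proof. ∎

**Lemma 5 (Noise term).** *Assume (3) and $\sigma>0$, and let $Z=X^\top E/(\sigma\sqrt n)$. With high probability, every $H\in\mathcal H$ satisfies*
$$\langle Z,\Delta\rangle\lesssim\sqrt L\,\Big\{\sqrt{r(r+b_u+b_v)}+\sqrt q\,\tau(H)+\big(k\sqrt{r\bar q}\,\tau(H)\big)^{1/2}\Big\}.$$

*Proof.* We use the decomposition
$$\Delta=P\Delta Q+P_\perp H_uO+OH_vQ_\perp+PW'+W.$$

Since $n\gtrsim r+L$, we may assume that $\|XU\|_2\lesssim\sqrt n$ and $\max_i\|XP_\perp e_i\|_2\lesssim\sqrt n$. Given $X$, each variable $x^\top Zy$ is centred Gaussian with variance at most $\|Xx\|_2^2\|y\|_2^2/n$. Gaussian tail bounds then give, simultaneously for all $i$ and $l$,
$$\|U^\top ZV\|_F\lesssim r\sqrt L,\qquad\|U^\top Z\|_2\lesssim\sqrt{qL},$$
$$|(P_\perp ZO^\top)_{il}|\lesssim\sqrt L\,\|O^\top e_l\|_2,\qquad|(Q_\perp Z^\top O)_{il}|\lesssim\sqrt L\,\|Oe_l\|_2 .$$

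It follows that $\langle Z,P\Delta Q\rangle\lesssim r\sqrt L$ and $\langle Z,PW'\rangle\lesssim\sqrt{qL}\,\tau$. Since $\|O\|_F^2=r$,
$$\langle Z,P_\perp H_uO\rangle\lesssim\sqrt L\sum_l\|O^\top e_l\|_2\|H_ue_l\|_1\le\sqrt{Lrb_u}.$$
In the same way, $\langle Z,OH_vQ_\perp\rangle\lesssim\sqrt{Lrb_v}$.

For the last term we condition on $E$ instead. Then $ZZ^\top=\sum_a\lambda_az_az_a^\top$, where the $z_a$ are i.i.d. $N(0,\Sigma)$ and the $\lambda_a$ are the eigenvalues of $EE^\top/(\sigma^2n)$. Except with probability exponentially small in $n$, we have $\sum_a\lambda_a\lesssim q$ and $\max_a\lambda_a\lesssim1+q/n$. Hence $\sum_a\lambda_a^2\lesssim\bar q$. Bernstein's inequality and a union bound give
$$\Big|P_\perp\Big(ZZ^\top-\sum_a\lambda_a\Sigma\Big)P_\perp\Big|_\infty\lesssim\sqrt{\bar q}\,L.$$
Applying (8) with $F=I$, we obtain
$$\langle Z,W\rangle^2\lesssim\big(q\tau+k\sqrt{r\bar q}\,L\big)\tau.\tag{10}$$
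The five bounds together prove the lemma. ∎

### A.2 Proof of Theorem 1

Let $R=C^*-C$ and $\varsigma=\sigma\sqrt{L/n}$. By Gaussian concentration, with high probability,
$$\|XR\|_F^2\lesssim n\varepsilon_{\rm app}^2,\qquad 2\|C^*\|_F\le\delta_0\lesssim\|C^*\|_F+\sigma\sqrt q .$$
We work on this event and on the events of Lemmas 4 and 5. If $\sigma=0$, the noise terms below vanish. Set $\delta_*=c_1(\varsigma\sqrt{r\psi}+\varepsilon_{\rm app})$, where $c_1\ge2$ is a large constant.

**One iteration.** Suppose that $\|G_t-C\|_F\le\delta$, where $\delta=\delta_t\ge\delta_*$. By Lemma 2, $M$ is feasible. Hence $\|Y-XC'\|_F^2\le\|Y-XC\|_F^2+\delta^2$. Expanding this with $Y=XC+XR+E$ gives
$$\tfrac12\|X(C'-C)\|_F^2\le2\langle X^\top E,C'-C\rangle+2\|XR\|_F^2+\delta^2.\tag{11}$$

By Lemma 2, $C'-C=81\delta\Delta$ for some $H\in\mathcal H$. Lemmas 4 and 5 now give
$$\|C'-C\|_F^2\lesssim\frac{\Lambda L}{n}\delta^2+\varepsilon_{\rm app}^2+\delta\varsigma\Big\{\sqrt{r(r+b_u+b_v)}+\sqrt q\,\tau+(k\sqrt{r\bar q}\,\tau)^{1/2}\Big\}.$$
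The first two terms are at most $\delta^2/c_0$ and $\delta^2/c_1^2$.

In case (i), we use $\tau\le2\sqrt r$ and $r,b_v\le q$. The expression in braces is $\lesssim\sqrt{r\psi}$, so the third term is $\lesssim\delta^2/c_1$.

In case (ii), we use $\tau\le\delta/d$ and $d\ge\varsigma\sqrt{c_0k\bar q}$. Since $k\le b_u$,
$$\varsigma\sqrt q\,\tau\le\frac{\delta}{\sqrt{c_0}},\qquad\varsigma(k\sqrt{r\bar q}\,\tau)^{1/2}\le(\delta\varsigma\sqrt{rk})^{1/2}\le\frac{\delta}{\sqrt{c_1}},\qquad\varsigma\sqrt{r(r+b_u+b_v)}\le\frac{\delta}{c_1}.$$

In both cases $\|C'-C\|_F\le\delta/4$ once $c_0$ and $c_1$ are large. Since $C$ has rank at most $r$,
$$\|G_{t+1}-C\|_F\le2\|C'-C\|_F\le\delta_{t+1}.$$

**All iterations.** Let $t_*\le\infty$ be the first index with $\delta_t<\delta_*$. We have $\|G_0-C\|_F\le\delta_0/2+\varepsilon_{\rm app}\le\delta_0\vee\delta_*$. By induction, $\|G_t-C\|_F\le\delta_t\vee\delta_*$ for all $t\le t_*$.

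In any iteration, either $G_{t+1}=G_t$, or (1) gives $\|G_{t+1}-G_t\|_F\le2\|C'-G_t\|_F\le18\delta_t$. The total movement after time $t_*$ is thus at most $36\delta_*$. We conclude that
$$\|\widehat C-C\|_F\le37\delta_*+2^{-t_{\max}}\delta_0,$$
which proves the theorem. ∎

### A.3 Proof of Theorem 2

For $G=0$ we have $T_u=0$. For each $M'\in\mathcal K(0,\delta)$, the matrix $M'/(9\delta)$ is positive semidefinite, with Frobenius norm at most $1$ and trace at most $\sqrt r$. Its upper left block has entrywise $\ell_1$ norm at most $k\sqrt r$. Let $\mathcal W$ be the set of upper right blocks of all matrices with these properties.

These matrices have the form (7), with $P_\perp$ replaced by $I$ and $\tau\le\sqrt r$. The proofs of (9) and (10) used only that form and the $\ell_1$ bound. Both inequalities therefore hold uniformly over $\mathcal W$.

By Lemma 2, $\mathcal M(C^*)$ is feasible, so $\Delta=(C'-C^*)/(9\delta)$ lies in $\mathcal W-\mathcal W$. Lemma 1 and (9) give
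$$n\|\Delta\|_F^2\lesssim\|X\Delta\|_F^2+(r+k\sqrt r)L^2.$$
Inequality (10) gives $\langle X^\top E,\Delta\rangle\lesssim\sigma\sqrt{nr(q+k\sqrt{\bar q})L}$. Combining these bounds with (11), where now $R=0$, proves the theorem. ∎

## B Proof of Proposition 1

(i) Let $C^*=UDV^\top$. For each $k$-subset $S$ of the predictors, put $\mathcal V_S=\mathbb R^S+\operatorname{col}(U)$, and let $\Pi_S$ be the projection onto $X\mathcal V_S$. These spaces have dimension at most $r+k$. By a union bound, with high probability, for all $S$,
$$\|Xx\|_2^2\gtrsim n\|x\|_2^2\ \text{ on }\mathcal V_S,\qquad\|\Pi_SE\|_2^2\lesssim\sigma^2(q+kL).$$

Let $\widehat C=\widehat U\widehat D\widehat V^\top$ be the least squares estimator, and put $\Delta=\widehat C-C^*$. Extend the columns of $\widehat V$ to an orthonormal basis $(f_j)$ of $\operatorname{col}(\widehat V)+\operatorname{col}(V)$. This basis has at most $2r$ elements, and each $\Delta f_j$ lies in some $\mathcal V_S$. Hence $\|X\Delta\|_F^2\gtrsim n\|\Delta\|_F^2$, and
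$$\|X\Delta\|_F^2\le2\sum_j\langle Ef_j,X\Delta f_j\rangle\lesssim\sigma\sqrt{r(q+kL)}\,\|X\Delta\|_F .$$
These two inequalities prove (i).

(ii) Let $\mathcal L$ be the linear space of matrices whose first $r$ columns are supported on fixed disjoint $k$-sets and whose other columns vanish. It has dimension $rk$ and is contained in $\mathcal C(r,k,k,q,0)$. Put $a=c\sigma/\sqrt n$, with $c$ a small constant.

A coordinate hypercube of side $a$ in $\mathcal L$ lies in $\mathcal C(r,k,k,q,d)$ after a suitable translation. Neighbouring vertices have Kullback–Leibler divergence $c^2/2$. Assouad's lemma gives a risk $\gtrsim\sigma^2rk/n$.

Next, take the matrices whose first $r$ rows are $[\Theta,(h^2I-\Theta\Theta^\top)^{1/2}]$, with $\Theta\in\{0,a\}^{r\times(q-r)}$, and whose other rows vanish. They lie in the class for large $h$. As $h\to\infty$, the second block differs from $hI$ by $o(1)$, uniformly in $\Theta$. Assouad's lemma gives a risk $\gtrsim\sigma^2r(q-r)/n$.

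(iii) If $n\le k/2$, use the standard Gaussian prior on $\mathcal L$. At least half of the dimensions of each column are unobserved, which gives the claim.

If $n\le r/2$, let the first $r$ rows of $C^*$ be $V^\top$, with $V$ uniform on $\mathrm{St}(q,r)$, and let the other rows vanish. Let $\Pi$ project $\mathbb R^r$ onto the kernel of the first $r$ columns of $X$. Given $X$, the map $V^\top\mapsto(I-2\Pi)V^\top$ preserves both the prior and $Y$. It moves $C^*$ by a squared distance $4(r-n)$. The risk is therefore at least $r-n\ge\|C^*\|_F^2/2$. ∎

## C Proof of Theorem 3

Let $h_\alpha$ be the orthonormal Hermite polynomials of $(X,Y)$ under $\mathbb Q$. By the Cauchy–Schwarz inequality, it suffices to show that
$$\sum_{1\le|\alpha|\le\ell}(\mathbb E_{\mathbb P}h_\alpha)^2\le\lambda,\qquad\text{where }\lambda=\frac{rk^2}{\lfloor p/r\rfloor}\le\frac{2r^2k^2}{p}\le1 .$$

Given $C=UV^\top$, each row of $(X,Y)$ is Gaussian, with identity marginal covariances and cross-covariance $C$. The Hermite generating function, evaluated at $z=(a_i,b_i)_{i\le n}\in(\mathbb C^p\times\mathbb C^r)^n$, gives
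$$\sum_\alpha\mathbb E_Ch_\alpha\,\frac{z^\alpha}{\sqrt{\alpha!}}=\exp\Big(\sum_ia_i^\top Cb_i\Big).$$
Only even degrees occur.

Take $z$ to be standard complex Gaussian, so that the monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal. Let $C'=U'V'^\top$ be an independent copy of $C$, and put $\Xi=\sum_ib_ib_i^*$. Integrating over the $a_i$ by Wick's formula,
$$\sum_{|\alpha|=2l}(\mathbb E_{\mathbb P}h_\alpha)^2=\frac{1}{l!^2}\,\mathbb E\Big[\Big(\sum_ia_i^\top Cb_i\Big)^l\,\overline{\Big(\sum_ia_i^\top C'b_i\Big)^l}\Big]=\frac1{l!}\,\mathbb E\big[\operatorname{tr}(V'U'^\top UV^\top\Xi)^l\big].\tag{12}$$
We bound this using three moment estimates.

First, realize $V'$ as the polar factor of a standard Gaussian $r\times r$ matrix $\Phi$. Then $\mathbb E[\Phi\mid V']=\gamma V'$, where $\gamma=\mathbb E\|\Phi\|_*/r\ge\sqrt r/4$ by (4). By Jensen's inequality, every fixed complex matrix $B$ satisfies
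$$(\mathbb E|\operatorname{tr}V'B|^l)^{1/l}\lesssim\sqrt{l/r}\,\|B\|_F .$$

Second, the bound on the norm of a Gaussian matrix gives $(\mathbb E\|\Xi\|_2^l)^{1/l}\lesssim n+r+l$.

Third, $U'^\top U$ is diagonal, and $\|U'^\top U\|_F\le4\nu/k$, where $\nu$ counts the predictors in the supports of both $U$ and $U'$. The $j$th factorial moment of $\nu$ is at most $\lambda^j\le\lambda$ for $j\ge1$. A set of $l$ elements has at most $l^l$ partitions, so $\mathbb E\nu^l\le\lambda l^l\le\lambda e^ll!$.

The variables $V'$, $\Xi$ and $(U,U',V)$ are independent. Hence (12) is at most
$$\lambda\Big(\frac{c_2\sqrt l\,(n+r+l)}{k\sqrt r}\Big)^l$$
for an absolute constant $c_2$. If $c\le1/(2c_2)$, this is at most $\lambda2^{-l}$ for all $1\le l\le\ell/2$. Summing over $l$ completes the proof. ∎

## D Proof of Theorem 4

By scaling, we may take $\sigma=1$. In case (i), set $d=0$ and $q'=m\lfloor q/m\rfloor$. In case (ii), set $q'=m\lfloor r/m\rfloor$. Define
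$$t=m\wedge r,\quad g=1\vee\Big\lfloor\frac r{4m}\Big\rfloor,\quad K=t\Big\lfloor\frac k4\Big\rfloor,\quad N_1=t\Big\lfloor\frac{p-r}{gt}\Big\rfloor,\quad N_2=q'-(g-1)m .$$
Then $r/8\le gt\le r$ and $N_2\ge q'/2$. Also $m$ divides $N_2$, $m=o(\sqrt{N_2})$, and $K^2/N_1\lesssim r^2k^2/p=o(1)$. Assumption 3 therefore applies to $(N_1,N_2,K,m)$. We turn an estimator with the stated accuracy into a test that contradicts it.

**Step 1: A prior.** We define a random matrix $\Theta\in\mathbb R^{(p-r)\times q}$. Split its first $q'$ columns into $m$ equal parts. Draw disjoint transversals $T_1,\dots,T_g$ uniformly.

Split its first $gN_1$ rows into $g$ slabs of $N_1$ rows, and split each slab into $t$ equal groups. In slab $a$, draw a uniform $K$-subset $S_a$, and let $S_{al}$ be its intersection with group $l$.

Let $v_{al}\in\mathbb R^q$ be the unit vector obtained by placing row $l$ of an $m\times m$ Hadamard matrix on $T_a$, one sign per part. Put
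$$\Theta=\mu\sqrt m\sum_{a\le g}\sum_{l\le t}\mathbf 1_{S_{al}}v_{al}^\top,\qquad\mu=c/\sqrt L,$$
where $c$ is a small constant. The $v_{al}$ are orthonormal and the $S_{al}$ are disjoint. Each slab $\Theta_a$ has $\|\Theta_a\|_F^2=\mu^2mK$.

Each $|S_{al}|$ is hypergeometric with mean $\lfloor k/4\rfloor$. With probability $1-o(1)$, all of them are at most $k/2$, and then $\|\Theta\|_2^2\le km\le n$.

**Step 2: Embedding the test instance.** Let $\phi_0$ and $\phi_1$ be the densities of $N(0,1)$ and $N(\sqrt2\mu,1)$. Let $f_1$ be $\phi_1$ conditioned on the set $\{\phi_1\le\frac32\phi_0\}$. For small $c$, this set has $\phi_1$-probability at least $1-(pq)^{-2}$. Hence $f_1\le2\phi_0$, and $f_0=2\phi_0-f_1$ is a density.

Replace each bit $x$ of the test instance by a draw from $f_x$, obtained by rejection sampling. Fair bits become exactly standard Gaussian. Planted bits become $N(\sqrt2\mu,1)$, up to a total variation error that is $o(1)$ over the whole matrix. Then multiply the rows of group $l$ by the signs of Hadamard row $l$, part by part.

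Draw $a_*$ uniformly from $\{1,\dots,g\}$. For $a\ne a_*$, draw the sets $S_a$ and the disjoint transversals $T_a$, and generate slab $a$ as $\sqrt2\,\Theta_a$ plus standard Gaussian noise. Exactly $N_2/m$ columns of each part remain unused. Place the transformed instance in slab $a_*$ on these columns, and fill all remaining entries with fresh Gaussian noise.

Call the resulting matrix $\Psi$. With a fresh standard Gaussian matrix $\Phi$, put $\Psi^\pm=(\Psi\pm\Phi)/\sqrt2$. Then:

- Under $H_0$, slab $a_*$ of $\Psi^-$ is standard Gaussian and independent of $(\Psi^+,a_*)$.
- Under $H_1$, up to total variation $o(1)$, the matrices $\Psi^+$ and $\Psi^-$ equal $\Theta$ plus independent standard Gaussian noises. Here $\Theta$ has the law of Step 1, and $a_*$ is independent of $(\Theta,\Psi^+,\Psi^-)$.

**Step 3: Generating regression data.** Let $\beta=1/(3\sqrt n)$, and draw a standard Gaussian matrix $Y_1\in\mathbb R^{n\times q}$. Since $n\ge q$, we have $\beta\|Y_1\|_2\le1$ with probability $1-o(1)$. If this fails, accept $H_0$. Otherwise put
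$$X_1=\beta Y_1(\Psi^+)^\top+(I_n-\beta^2Y_1Y_1^\top)^{1/2}\Phi',$$
where $\Phi'$ is a fresh standard Gaussian matrix.

Under $H_1$, given $(\Theta,Y_1)$, the matrix $X_1-\beta Y_1\Theta^\top$ is standard Gaussian. Thus, given $\Theta$ and up to total variation $o(1)$, the pair $(X_1,Y_1)$ follows the regression model with
$$\Sigma=I+\beta^2\Theta\Theta^\top,\qquad C_1=\beta\Theta(I+\beta^2\Theta^\top\Theta)^{-1},\qquad\Gamma=(I+\beta^2\Theta^\top\Theta)^{-1}.$$
On the event of Step 1, Assumptions 1 and 2 hold with $\kappa=2$. Each row of $C_1$ equals the corresponding row of $\beta\Theta$ times a number in $[1/2,1]$.

Draw an independent standard Gaussian matrix $X_2\in\mathbb R^{n\times r}$. Give the estimator the data
$$X=[X_1,X_2],\qquad Y=Y_1+dX_2[I_r,0],\qquad\text{for which}\qquad C^*=\begin{pmatrix}C_1\\d[I_r,0]\end{pmatrix}.$$

We check that $C^*$ lies in the required class.

In case (i), its left singular vectors are proportional to the vectors $\mathbf 1_{S_{al}}$, and its right singular vectors are the $v_{al}$. Complete them to $r$ columns, with zero singular values, using unused coordinate vectors and Hadamard rows. This shows that $C^*\in\mathcal C(r,k,k,m,0)$.

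In case (ii) we have $t=m$. The $v_{al}$, together with the $e_j$ for $j\le r$ outside $\bigcup_aT_a$, form an orthonormal basis of $\mathbb R^r\times\{0\}$. Their images under $C^*$ are orthogonal and have norms in $[d,\sqrt{d^2+1}]$. Each image has at most $k/2+m\le k$ nonzero entries. The overlap degrees are at most $K+m\le km$ on the left and $m$ on the right. Hence $C^*\in\mathcal C(r,k,km,m,d)$.

**Step 4: The test.** Let $\widehat C_{a_*}$ be slab $a_*$ of the estimate. Reject $H_0$ when
$$\langle\widehat C_{a_*},\Psi^-_{a_*}\rangle>\tfrac1{10}\,\mu\sqrt{mK}\,\|\widehat C_{a_*}\|_F .$$
Since $\mu^2mK\to\infty$, the type I error tends to zero.

Under $H_1$, the assumed accuracy gives
$$\|\widehat C-C^*\|_F^2=o_P\Big(\frac{rkm}{nL}\Big)=o_P\big(g\beta^2\mu^2mK\big).$$
The index $a_*$ is uniform and independent of $(\widehat C,C^*)$. By Markov's inequality, with probability $1-o(1)$,
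$$\|\widehat C_{a_*}-C^*_{a_*}\|_F\le\tfrac14\beta\|\Theta_{a_*}\|_F .$$
On this event,
$$\langle\widehat C_{a_*},\Theta_{a_*}\rangle\ge\tfrac14\beta\|\Theta_{a_*}\|_F^2,\qquad\|\widehat C_{a_*}\|_F\le\tfrac54\beta\|\Theta_{a_*}\|_F .$$

Given $(\Theta,\widehat C,a_*)$, the variable $\langle\widehat C_{a_*},\Psi^-_{a_*}\rangle/\|\widehat C_{a_*}\|_F$ is therefore Gaussian, with variance one and mean at least $\mu\sqrt{mK}/5$. The type II error also tends to zero. All steps run in polynomial time, which contradicts Assumption 3. ∎
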